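# A short proof of the confidence bound for relationships learned from independent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpentier and Schlüter estimate a monotone relation between two separately sampled variables by combining deconvolution with quantile matching. This paper derives their confidence bound from one chain of inequalities and a binomial tail bound, for an arbitrary monotone relation. If the deconvolution step is accurate at all points simultaneously with probability $1-\delta$, we obtain their interval at their confidence level $1-2\delta$. If it is accurate only point by point, we show that this level is false in general. The same proof then gives the optimal replacement, which is at least $1-2\delta-\delta^2/2$.

## 1 Introduction

Suppose that one agency records incomes $X$, and that another records the housing expenses $Y$ of different people. We would like to learn the function $h$ in the model
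$$Y=h(X,Z)+\epsilon,$$
where $Z$ denotes contextual variables and $\epsilon$ is a noise of known law. No pair $(X,Y)$ is ever observed, so regression is unavailable.

Carpentier and Schlüter [2] showed that monotonicity of $h$ can replace the missing pairs. They remove the noise from the law of $Y$ by deconvolution, and then match quantiles. Their main result, Theorem 3.1 of [2], places the estimate in an explicit interval with high probability. Their Theorem 3.2 deduces an error bound under Hölder conditions. Later work on this problem [1, 6, 8] studies other estimators, mainly in integrated loss, and we know of no other proof of these two theorems.

The proof in [2] goes through the quantile function $F_h^{-1}$ of $h(X)$. Besides Bernstein's inequality, it has three ingredients:

- a lemma turning accuracy of distribution functions into accuracy of quantiles;
- an application of that lemma at a random level;
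- the identity $F_h^{-1}=h\circ F^{-1}$, where $F$ is the distribution function of $X$.

Given a simultaneous confidence band, the first two can be replaced by the inversion theorem of Chernozhukov, Fernández-Val, Melly and Wüthrich [3, Theorem 1]. One must then still pass from $F_h^{-1}$ to $h$, and the identity can fail where $h$ jumps.

In this paper we dispense with all three ingredients. *We evaluate the deconvolution estimator at the two ends of the claimed interval*, where monotonicity of $h$ directly gives the inequalities we need. Neither $F_h^{-1}$ nor an inverse of $h$ appears.

The underlying devices are classical. Bracketing a sample quantile by two fixed points and applying Hoeffding's inequality is the method of Serfling [9, Theorem 2.3.2]. Without noise the estimator is that of Doksum [4], and Doksum and Sievers [5] obtain bands for its target by comparing the two empirical distribution functions directly. Our contribution is to use these devices to shorten the proof in [2], and to determine the confidence level that its hypothesis supports.

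Section 2 fixes the setting, and Section 3 states the results. All proofs are in the Appendix.

## 2 Setting

### 2.1 Presentation of the model

As in the theoretical part of [2], the contextual variables are discrete and are matched exactly. We condition on the contextual data, fix one value of $Z$, and drop it from the notation. The model becomes
$$Y=h(X)+\epsilon,$$
where $h:\mathbb R\to\mathbb R$ is non-decreasing, and $\epsilon$ is independent of $X$ and has a known density $\xi$. The non-increasing case follows on replacing $Y$ by $-Y$.

Let $F$ and $F_h$ be the distribution functions of $X$ and $h(X)$. They have densities in [2], but here they may be arbitrary.

The pseudo-inverse of a function $G$ is
$$G^{-1}(t)=\inf\{y\in\mathbb R: G(y)\ge t\},\qquad \inf\emptyset=+\infty .$$
We set $h(\pm\infty)=\pm\infty$, so that a bound at an infinite quantile is void.

### 2.2 Data

After matching, we have an i.i.d. sample $\mathbf X=(X_1,\dots,X_m)$ from the law of $X$ and an independent i.i.d. sample $\mathbf Y=(Y_1,\dots,Y_n)$ from the law of $Y$.

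**Objective: control, at a given point $u$, the estimate of $h$ built from $\mathbf X$ and $\mathbf Y$.**

## 3 Methods and results

### 3.1 Main procedure and results

Let $\hat F$ be the empirical distribution function of $\mathbf X$. Let $\hat F_h$ be an estimator of $F_h$ computed from $\mathbf Y$ and $\xi$. As in the proof in [2], $\hat F_h$ is non-decreasing. The procedure MatchMerge of [2] returns
$$\hat h=\hat F_h^{-1}\circ\hat F .$$

Fix $\delta\in(0,1/2)$, since for larger $\delta$ there is nothing to prove. The hypothesis on the deconvolution step has two readings, and we treat both.

**Assumption 3.1 (Accuracy of the deconvolution).** *For some $\psi\ge0$, the inequality*
$$|\hat F_h(y)-F_h(y)|\le\psi \tag{1}$$
*holds in one of the following senses.*

- ***(S)** Simultaneous: with probability at least $1-\delta$, it holds for all $y$.*
- ***(P)** Pointwise: for each $y$, it holds with probability at least $1-\delta$.*

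We keep the sampling margin of [2, Lemma A.1], and write $\eta$ for the probability that it is reached at the point $u$:
$$\phi=\sqrt{\frac{\log(2/\delta)}{m}}+\frac{16\log(2/\delta)}{m},\qquad \eta=\mathbb P\big(|\hat F(u)-F(u)|\ge\phi\big).$$
Hoeffding's inequality for the binomial law [7], whose proof is recalled in Subsection A.1, gives
$$\eta\le 2e^{-2m\phi^2}\le\delta^2/2. \tag{2}$$

**Theorem 3.1.** *Let $u\in\mathbb R$. The probability that*
$$h\circ F^{-1}\big(F(u)-\psi-\phi\big)\ \le\ \hat h(u)\ \le\ h\circ F^{-1}\big(F(u)+\psi+\phi\big) \tag{3}$$
*is at least*
$$
\begin{aligned}
(1-\delta)(1-\eta)&>1-2\delta &&\text{under (S)},\\
(1-2\delta)(1-\eta)&\ge1-2\delta-\delta^2/2 &&\text{under (P)}.
\end{aligned}
$$

Subsection A.2 proves both cases at once. The interval (3) is exactly that of [2, Theorem 3.1].

The explicit error bound follows with the constants of [2]. Call $G$ *$(\alpha,L)$-Hölder* on a set if it is finite there and $|G(x)-G(x')|\le L|x-x'|^\alpha$ for all $x,x'$ in that set.

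**Theorem 3.2.** *Let $u\in\mathbb R$, let $\alpha,\beta,L,M>0$, and put $r=\psi+\phi$. Suppose that $F^{-1}$ is $(\beta,M)$-Hölder on $[F(u)-r,F(u)+r]$ and that $h$ is $(\alpha,L)$-Hölder on $[u-Mr^\beta,u+Mr^\beta]$. Then (3) implies*
$$|\hat h(u)-h(u)|\le LM^\alpha(\psi+\phi)^{\alpha\beta}. \tag{4}$$
*In particular, (4) holds with the probabilities given in Theorem 3.1.*

This is proved in Subsection A.3.

**Remark on jumps and flat parts.** Theorem 3.1 covers every non-decreasing $h$, with no case distinction. The identity used in [2] does not. If $X$ is uniform on $[0,1]$ and $h(x)=x+\mathbf 1\{x\ge1/2\}$, then $F_h^{-1}(1/2)=1/2$, whereas $h\circ F^{-1}(1/2)=3/2$.

### 3.2 The confidence level under pointwise accuracy

The assumption in [2] is worded pointwise, and the level announced is $1-2\delta$. However, Lemma A.2 of [2] is stated with probability $1-2\delta$ and then invoked with probability $1-\delta$. That count is right under (S), and Theorem 3.1 then gives the announced result in full.

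Under (P), the count in [2] would give $1-3\delta$. Theorem 3.1 improves on this, but may fall short of $1-2\delta$ by up to $\delta^2/2$. The next result shows that no proof can reach $1-2\delta$ under (P).

**Proposition 3.1.** *Let $X$ be uniform on $[-1/2,1/2]$, let $h(x)=x$ and $u=0$, and suppose that $\phi<\psi\le1/4$. For every $\gamma\in(0,\delta)$ there is a distribution function $\hat F_h$, computed from $\mathbf Y$, which satisfies (1) at each $y$ with probability at least $1-\gamma$, and for which (3) has probability exactly*
$$(1-2\gamma)\,\mathbb P\big(|\hat F(0)-F(0)|\le\phi\big). \tag{5}$$

The construction is in Subsection A.4. The condition $\phi<1/4$ holds for all large $m$.

Since $\hat F(0)=1$ with probability $2^{-m}$, the quantity (5) is at most $(1-2\gamma)(1-2^{-m})$. This is below $1-2\delta$ when $\gamma$ is close to $\delta$. The same holds for (4), which coincides here with (3) when $\alpha=\beta=L=M=1$.

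Moreover, if $m(1/2+\phi)$ is not an integer, then (5) tends to $(1-2\delta)(1-\eta)$ as $\gamma\uparrow\delta$. So this bound in Theorem 3.1 cannot be improved in general.

**Remark on recovering the level $1-2\delta$.** Under (P), each of the two inequalities in (3) separately has probability greater than $1-2\delta$, because its proof uses (1) at one point only. Both hold together with probability at least $1-2\delta$ if (P) holds with $\delta-\delta^2/4$ in place of $\delta$, with $\phi$ unchanged.

## Conclusion

The guarantee for MatchMerge depends only on two values of the deconvolution estimator and one value of the empirical distribution function. Comparing these three numbers proves the bound for every monotone relation, and gives the optimal confidence level under pointwise accuracy.

## A Proofs and technical results

### A.1 The binomial tail bound

We include the textbook proof of (2) for completeness. The variable $\hat F(u)$ is the mean of $m$ independent Bernoulli variables with parameter $p=F(u)$. Their centred log-moment generating function is $\Lambda(t)=\log(1-p+pe^t)-pt$.

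We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(t)=q(1-q)\le1/4$, where $q=pe^t/(1-p+pe^t)$. Hence $\Lambda(t)\le t^2/8$. The exponential Markov inequality with $t=\pm4\phi$ bounds each tail by $e^{-2m\phi^2}$. This is at most $\delta^2/4$, because $m\phi^2\ge\log(2/\delta)$.

### A.2 Proof of Theorem 3.1

Let $a=F^{-1}(F(u)-\psi-\phi)$ and $b=F^{-1}(F(u)+\psi+\phi)$. If one of them is infinite, its side of (3) is void and we omit that half of the argument.

Fix $y<h(a)$. By monotonicity, $h(X)\le y$ implies $X<a$, and $X\le b$ implies $h(X)\le h(b)$. By the definition of $a$ and $b$, it follows that
$$
\begin{aligned}
F_h(y)&\le\mathbb P(X<a)\le F(u)-\psi-\phi,\\
F_h(h(b))&\ge\mathbb P(X\le b)\ge F(u)+\psi+\phi .
\end{aligned}
$$

Let $E$ be the event that (1) holds at the two non-random points $y$ and $h(b)$, and that $|\hat F(u)-F(u)|<\phi$. On $E$,
$$\hat F_h(y)\ \le\ F(u)-\phi\ <\ \hat F(u)\ <\ F(u)+\phi\ \le\ \hat F_h(h(b)). \tag{6}$$
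The non-decreasing function $\hat F_h$ is thus below the level $\hat F(u)$ at $y$ and above it at $h(b)$. Hence $y\le\hat h(u)\le h(b)$.

The two samples are independent, so $\mathbb P(E)\ge(1-\delta)(1-\eta)$ under (S), and $\mathbb P(E)\ge(1-2\delta)(1-\eta)$ under (P). As $y\uparrow h(a)$, the events $\{y\le\hat h(u)\le h(b)\}$ decrease to the event (3), which therefore satisfies the same lower bounds. The numerical bounds follow from (2). ∎

**Remark on non-monotone estimators.** Under (S), the chain (6) holds for all $y<h(a)$ on one event. The set $\{\hat F_h\ge\hat F(u)\}$ then contains $h(b)$ and no point below $h(a)$. So under (S) the theorem holds even if $\hat F_h$ is not monotone, as can happen with Fourier estimators.

### A.3 Proof of Theorem 3.2

For every $t>F(u)$ we have $F^{-1}(F(u))\le u\le F^{-1}(t)$. Since $F^{-1}$ is continuous at $F(u)$, this gives $F^{-1}(F(u))=u$.

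With $a,b$ as above, the Hölder condition on $F^{-1}$ places $a$ and $b$ within $Mr^\beta$ of $u$. The condition on $h$ then places $h(a)$ and $h(b)$ within $LM^\alpha r^{\alpha\beta}$ of $h(u)$. By (3), $\hat h(u)$ lies between them. ∎

### A.4 Proof of Proposition 3.1

Here $F_h=F$, with $F(y)=1/2+y$ on $[-1/2,1/2]$. The event (3) reads $|\hat h(0)|\le\psi+\phi$, and $\psi+\phi<2\psi$. Put $W=\hat F(0)-1/2$. The estimator will take one of three values $G_+,G_-,G_0$.

Let $G_\pm$ equal $1/2\pm\psi$ on $[-2\psi,2\psi)$, and equal $F$ elsewhere. Both are distribution functions. The function $G_+$ satisfies (1) at every $y\ge0$, and $G_-$ satisfies it at every $y\le0$. Both are constant on $[-2\psi,2\psi)$, so their pseudo-inverses take no value in $(-2\psi,2\psi)$. Thus (3) fails whenever $\hat F_h=G_\pm$.

Let $G_0$ be the distribution function of $X+\psi\,\mathrm{sign}(X)$. It satisfies (1) everywhere, because $F$ is $1$-Lipschitz. Also $|G_0^{-1}(1/2+w)|=|w|+\psi$ for $-1/2<w\le1/2$, and $G_0^{-1}(0)=-\infty$. Thus, when $\hat F_h=G_0$, the event (3) occurs exactly when $|W|\le\phi$.

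Since $Y_1$ has a density, we can split $\mathbb R$ into three intervals in which it falls with probabilities $\gamma$, $\gamma$ and $1-2\gamma$. Set $\hat F_h=G_+$, $G_-$ or $G_0$ accordingly.

At each $y$, at most one of $G_+$ and $G_-$ violates (1), so (1) holds with probability at least $1-\gamma$. As $Y_1$ and $W$ are independent, (3) has probability $(1-2\gamma)\,\mathbb P(|W|\le\phi)$. ∎
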